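# SHARP WORST-CASE RATES FOR SMOOTHING STOCHASTIC QUASI-NEWTON METHODS ON STRONGLY CONVEX NON-LIPSCHITZIAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the smoothing stochastic quasi-Newton (S-SQN) method of Yousefian, Nedić, and Shanbhag for strongly convex problems. Their error bound assumes bounded iterates and a bounded Hessian near the solution, and yields $O(k^{-2/3})$ at best. We add a projection onto a sufficiently large ball, and assume locally bounded second moments and matrices with eigenvalues in a fixed positive interval. We obtain three results. (i) If the subgradients are Hölder continuous on bounded sets with exponent $\nu\in[0,1]$, where $\nu=0$ imposes no smoothness, then in dimension $n$ the expected suboptimality is
$$O\big(\min\{n^{(1-\nu^2)/4}k^{-(1+\nu)/2},\ k^{-2\nu/(1+\nu)}\}\big).$$
A bounded Hessian near the solution gives $O(1/k)$. (ii) For $n\ge3$, the displayed rate is sharp in both $n$ and $k$, in the worst case over problems and matrices. The lower bound covers all deterministic stepsizes below a fixed constant, all rotation-invariant perturbations in the unit ball, and all deterministic averaging weights. (iii) A variant that tracks the proximal point with one sample per iteration attains a dimension-free $O(1/k)$ rate without smoothness.

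## 1 INTRODUCTION

This paper concerns the stochastic optimization problem
$$\min_{x\in\mathbb R^n} f(x):=\mathsf E[F(x,\xi)],\tag{SO}$$
where $f$ is strongly convex and is accessed through an unbiased stochastic subgradient $G(x,\xi)$. Regularized risk minimization with the hinge loss or the quantile loss is a typical instance without a Lipschitzian gradient. Stochastic approximation with suitable averaging solves such problems at the rate $O(1/k)$ (Rakhlin, Shamir, and Sridharan 2012), and this order is optimal (Agarwal et al. 2012). Stochastic quasi-Newton methods rescale the sampled direction:
$$x_{k+1}:=x_k-\gamma_kH_kG(x_k,\xi_k).\tag{SQN}$$
Their standard analysis assumes that $H_k$ is determined by the past and has eigenvalues in a fixed positive interval. It gives $O(1/k)$ when $\nabla f$ is Lipschitzian (Mokhtari and Ribeiro 2014; Byrd et al. 2016).

To remove the Lipschitzian requirement, Yousefian, Nedić, and Shanbhag (2017) sample the gradient at a random point of the ball $B(x_k,\varepsilon)$. Assuming that $F$ is differentiable and the iterates are bounded, they prove convergence to the minimizer of a smoothed problem. If the Hessian is also bounded near the solution $x^*$, their Theorem 2 gives
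$$\mathsf E\|x_k-x^*\|^2=O\Big(\frac{\sqrt n}{\varepsilon k}+\varepsilon^2\Big).\tag{1}$$
The best choice of $\varepsilon$ makes this $O(k^{-2/3})$.

Later, Jalilzadeh et al. (2018a) obtained the optimal sample complexity for an SQN scheme that uses growing batches and proximal points of sample-average functions. For more general smoothings, their rate is $O(k^{-1/3})$. Marrinan, Shanbhag, and Yousefian (2024) derived stationarity guarantees for zeroth-order SQN schemes on nonconvex problems. For $H_k=\mathbf I$ and $\nu$-Hölder gradients, Lei et al. (2019) proved the rate $O(k^{-\nu})$ under the Polyak–Łojasiewicz condition. For smooth problems, An and Huo (2026) studied how quickly $H_k$ must stabilize for averaging to retain its central limit theorem.

**Motivation and summary of contributions:** These results do not determine the rate of S-SQN on the original problem, or whether a loss relative to $1/k$ is unavoidable. Define
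$$\rho_\nu(n,k):=\min\Big\{\Big(\frac{n^{(1-\nu)/2}}{k}\Big)^{\frac{1+\nu}2},\ k^{-\frac{2\nu}{1+\nu}}\Big\}.\tag{2}$$
Under the assumptions of Section 2, we establish the following.

(i) A projection onto a ball of known, sufficiently large radius replaces the hypothesis of bounded iterates. With diminishing smoothing radii, S-SQN converges almost surely to $x^*$ itself, without differentiability (Theorem 1). For $\nu$-Hölder subgradients, the better of smoothing and not smoothing has error $O(\rho_\nu(n,k))$. Under the Hessian condition behind (1), the rate is $O(1/k)$ (Theorem 2).

(ii) For $n\ge3$, the rate (2) has a matching lower bound, even for matrices arbitrarily close to the identity (Theorem 3). With the strong convexity parameter normalized to one, the bound covers deterministic stepsizes in $[0,1/4]$, rotation-invariant perturbations in the unit ball, and deterministic averaging. To our knowledge, it is the first lower bound for S-SQN.

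(iii) A different smoothing mechanism overcomes this lower bound. It attains $O(1/k)$ independently of the dimension, using one subgradient per iteration and no proximal oracle. Its matrices may depend on the current sample (Theorem 4).

Section 2 presents the schemes, assumptions, and smoothing tools. Section 3 derives recursive bounds and almost sure convergence. Section 4 contains the upper and lower rate bounds, and Section 5 concludes.

**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $B(x,r)$ for a closed ball, $\partial f$ for the subdifferential, and $f^*:=f(x^*)$. We abbreviate "almost surely" as a.s. and set $0^0=1$.

## 2 ALGORITHM OUTLINE

Fix a deterministic $x_0$ and let $\Pi$ be the Euclidean projection onto $X:=B(x_0,R)$. The first scheme is
$$x_{k+1}:=\Pi\big(x_k-\gamma_kH_kG(x_k+z_k,\xi_k)\big),\tag{S-SQN}$$
where $z_k$ is a random perturbation. Apart from $\Pi$, this is the recursion of Yousefian, Nedić, and Shanbhag (2017). Some safeguard is needed, since gradient steps can diverge on rapidly growing functions (Mai and Johansson 2021).

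The second scheme, which we call tracking SQN, starts from $y_0:=x_0$ and sets
$$\begin{aligned}d_k&:=\mu(x_k-y_k),\qquad x_{k+1}:=\Pi(x_k-\gamma_kH_kd_k),\\ y_{k+1}&:=\Pi\Big(y_k-\frac{\beta_k}{\mu}\big(G(y_k,\xi_k)-d_k\big)\Big).\end{aligned}\tag{T-SQN}$$
Here $d_k$ estimates the gradient of a Moreau envelope. Quasi-Newton steps on this envelope are an established idea (see Lin, Mairal, and Harchaoui 2019). Jalilzadeh et al. (2018b) estimate its gradient by inner subgradient loops, and Hu et al. (2024) use one tracking step per iteration for weakly convex problems. Our contribution to this line is the optimal rate for a single loop with arbitrarily varying matrices.

Let $\mathscr F_k$ denote the history before $z_k$ and $\xi_k$ are drawn. The sample $\xi_k$ is a copy of $\xi$ independent of $(\mathscr F_k,z_k)$.

**Assumption 1 (Objective and samples)**
(a) The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex.
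(b) The map $G$ is measurable, $g(x):=\mathsf E[G(x,\xi)]\in\partial f(x)$, and $\mathsf E\|G(x,\xi)\|^2$ is bounded on bounded sets.
(c) The radius satisfies $\|g(x)\|\le\mu R$ for all $x\in B(x_0,1)$.

Part (c) holds for every sufficiently large $R$. Let $X^+$ be the open ball of radius $R+3$ about $x_0$, and let $C^2$ bound $\mathsf E\|G(x,\xi)\|^2$ on $X^+$. Then $f$ is $C$-Lipschitz on $X^+$, so all its subgradients there have norm at most $C$. Strong monotonicity at two antipodal points of $X$ gives $\mu R\le C$.

**Assumption 2 (Hölder regularity)** For some $\nu\in[0,1]$ and $M>0$, the following holds for all $x,x'\in X^+$:
$$\|\zeta-\zeta'\|\le M\|x-x'\|^\nu\quad\text{for }\zeta\in\partial f(x),\ \zeta'\in\partial f(x').\tag{3}$$

Assumption 1 already implies Assumption 2 with $(\nu,M)=(0,2C)$.

**Assumption 3 (Conditions on the matrices)**
(a) Each $H_k$ is symmetric and satisfies $\lambda_{\min}\mathbf I\preceq H_k\preceq\lambda_{\max}\mathbf I$, where $\lambda_{\min}>0$.
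(b) Each $H_k$ is $\mathscr F_k$-measurable.

We write $\kappa:=\lambda_{\max}/\lambda_{\min}$. The next lemma explains why a Euclidean projection is compatible with a variable metric here.

**Lemma 1 (The projection does not increase the objective)** Let $\phi:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex, with a subgradient $\zeta_0$ at $x_0$ satisfying $\|\zeta_0\|\le\mu R$. Then $\phi(\Pi(x))\le\phi(x)$ for all $x$.

*Proof.* For $x\notin X$, write $\Pi(x)=x_0+Re$ with $\|e\|=1$, and take $\zeta\in\partial\phi(\Pi(x))$. Strong monotonicity gives $\zeta^Te\ge\mu R+\zeta_0^Te\ge0$. Since $x-\Pi(x)$ is a positive multiple of $e$, the subgradient inequality proves the claim. □

In particular, $f\circ\Pi\le f$ and $x^*\in X$.

**Definition 1 (Smoothed functions)** For $z$ uniform on $B(0,\varepsilon)$ and $\eta>0$, let
$$f_\varepsilon(x):=\mathsf E[f(x+z)],\qquad m_\eta(x):=\min_y\Big\{f(y)-f^*+\frac{\|y-x\|^2}{2\eta}\Big\}.$$
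The minimizer in the second expression is denoted by $P_\eta(x)$.

Part (b) below extends the familiar $\sqrt n/\varepsilon$ smoothness estimate (Yousefian, Nedić, and Shanbhag 2012) to Hölder subgradients and projected steps. The use of monotonicity in $\varepsilon$ to handle diminishing radii follows Duchi, Bartlett, and Wainwright (2012).

**Lemma 2 (Properties of local smoothing)** Let Assumption 1 hold and let $0<\varepsilon\le1$.

(a) The function $f_\varepsilon$ is $\mu$-strongly convex and differentiable, with $\nabla f_\varepsilon(x)=\mathsf E[g(x+z)]$. Moreover, $f_\varepsilon\circ\Pi\le f_\varepsilon$, and $f\le f_{\varepsilon'}\le f_\varepsilon$ for $0<\varepsilon'\le\varepsilon$.

(b) Let $x\in X$ and $\theta\in(0,1]$, and suppose that (3) holds on $B(x,\theta+\varepsilon)$. Then, for all $h\in\mathbb R^n$,
$$f_\varepsilon(\Pi(x+h))\le f_\varepsilon(x)+\nabla f_\varepsilon(x)^Th+\Big[\frac M2\Big(\frac{\sqrt n}{\varepsilon}\Big)^{1-\nu}+\frac{2C}\theta\Big]\|h\|^2.\tag{4}$$

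*Proof.* (a) Averaging preserves strong convexity. The gradient formula follows by dominated convergence, since $f$ is locally Lipschitz and $g=\nabla f$ almost everywhere. Thus $\|\nabla f_\varepsilon(x_0)\|\le\mu R$, and Lemma 1 applies. The function $t\mapsto f(x+tz)+f(x-tz)$ is even and convex, hence nondecreasing for $t\ge0$. This proves the last claim.

(b) Suppose first that $\|h\|>\theta$. Both $f_\varepsilon(\Pi(x+h))-f_\varepsilon(x)$ and $-\nabla f_\varepsilon(x)^Th$ are at most $C\|h\|\le C\|h\|^2/\theta$, which gives (4).

Now let $0<\|h\|\le\theta$ and $e:=h/\|h\|$. Write $z=z_\perp+\tau e$ with $z_\perp\perp e$. Given $z_\perp$, the scalar $\tau$ is uniform on $[-\ell,\ell]$, where $\ell:=(\varepsilon^2-\|z_\perp\|^2)^{1/2}$. Put
$$j(t):=f(x+z_\perp+te),\qquad J(t):=\frac1{2\ell}\int_{-\ell}^{\ell}j(t+\tau)\,d\tau.$$
On $[0,\|h\|]$, the derivative $J'$ is Lipschitz, and (3) gives, almost everywhere,
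$$J''(t)=\frac{j'(t+\ell)-j'(t-\ell)}{2\ell}\le M(2\ell)^{\nu-1}.$$
Integrating twice and averaging over $z_\perp$, we obtain
$$f_\varepsilon(x+h)\le f_\varepsilon(x)+\nabla f_\varepsilon(x)^Th+\tfrac M2\,\mathsf E[(2\ell)^{\nu-1}]\,\|h\|^2.$$
Let $c_n$ be the volume of the unit ball in $\mathbb R^n$, with $c_0=1$. The density of $z_\perp$ is $2\ell/(c_n\varepsilon^n)$. Using $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$, we find
$$\mathsf E[(2\ell)^{-1}]=\frac{c_{n-1}}{c_n\varepsilon}=\frac{\Gamma(\frac n2+1)}{\varepsilon\sqrt\pi\,\Gamma(\frac{n+1}2)}\le\frac{\sqrt n}\varepsilon.$$
Jensen's inequality and $f_\varepsilon\circ\Pi\le f_\varepsilon$ now yield (4). □

We use the following standard facts (Moreau 1965). The map $P_\eta$ is nonexpansive, $\nabla m_\eta$ is $1/\eta$-Lipschitz, and
$$\nabla m_\eta(x)=(x-P_\eta(x))/\eta\in\partial f(P_\eta(x)).$$

**Lemma 3 (Properties of the envelope)** Let Assumption 1 hold and let $0<\eta'\le\eta\le1/\mu$. Then:

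(a) $P_\eta(X)\subset X$, and $m_\eta(\Pi(x+h))\le m_\eta(x)+\nabla m_\eta(x)^Th+\|h\|^2/(2\eta)$ for all $x,h$;

(b) $\|\nabla m_\eta\|^2\ge\mu\,m_\eta$;

(c) $m_{\eta'}\le(\eta/\eta')\,m_\eta$.

*Proof.* Replacing $(x,y)$ by $(\Pi(x),\Pi(y))$ increases neither $f(y)$ nor $\|y-x\|$. Hence $m_\eta\circ\Pi\le m_\eta$, and uniqueness of the minimizer gives $P_\eta(X)\subset X$. Smoothness of $m_\eta$ completes (a). With $d:=\nabla m_\eta(x)$, strong convexity gives $m_\eta(x)\le\|d\|^2/(2\mu)+\eta\|d\|^2/2$, which proves (b). Part (c) follows from the definition, since $f-f^*\ge0$. □

## 3 CONVERGENCE ANALYSIS

In this section we reduce both schemes to a recursion of the form
$$\mathsf E[V_{k+1}\mid\mathscr F_k]\le\Big(1-\frac2{t_k}\Big)V_k+\frac{A\sigma_k}{t_k},\qquad t_k:=k+t_0,\tag{5}$$
and then deduce almost sure convergence. Unless stated otherwise, $A$ denotes a constant that may change from line to line and depends only on $\mu,\lambda_{\min},\lambda_{\max},R,C,M$. It has no further dependence on $n$, $k$, or $\nu$.

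For (S-SQN), we take $t_0:=30$ and $\gamma_k:=6/(\mu\lambda_{\min}t_k)$. The perturbation $z_k$ is uniform on $B(0,\varepsilon_k)$ and independent of $\mathscr F_k$, with one of three rules:
$$\text{(R1) }\ \varepsilon_k^2=\min\{1,\ n^{(1-\nu)/2}/t_k\},\qquad\text{(R2) }\ \varepsilon_k=0,\qquad\text{(R3) }\ \varepsilon_k^2=1/t_k.$$
Under (R2), the envelope serves only as a Lyapunov function, as in Davis and Drusvyatskiy (2019).

**Lemma 4 (Recursive error bounds for S-SQN)** Let Assumptions 1 and 3 hold.

(a) Under Assumption 2 and (R1), let $V_k:=f_{\varepsilon_k}(x_k)-f^*$ and $\sigma_k:=(n^{(1-\nu)/2}/t_k)^{(1+\nu)/2}$. Then (5) holds whenever $\sigma_k\le1$.

(b) Under Assumption 2 and (R2), let $\sigma_k:=t_k^{-2\nu/(1+\nu)}$. There are deterministic $\eta_k>0$ such that $V_k:=m_{\eta_k}(x_k)$ satisfies (5) and $f(x_k)-f^*\le4V_k+A\sigma_k$ for all $k$.

(c) Suppose that (3) holds on some neighborhood of $x^*$. Under (R3), let $V_k:=f_{\varepsilon_k}(x_k)-f^*$ and $\sigma_k:=t_k^{-(1+\nu)/2}$. Then (5) holds beyond a deterministic index, with $A$ depending also on $n$ and the neighborhood.

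*Proof.* (a) Since $0\in\partial f(x^*)$, relation (3) gives $f_{\varepsilon_k}(x^*)-f^*\le M\varepsilon_k^{1+\nu}$. Strong convexity therefore implies
$$\|\nabla f_{\varepsilon_k}(x_k)\|^2\ge2\mu\big(V_k-M\varepsilon_k^{1+\nu}\big).$$
Apply (4) with $h=-\gamma_kH_kG(x_k+z_k,\xi_k)$, and denote its bracketed coefficient by $L_k$. Conditionally on $\mathscr F_k$, the sample has mean $\nabla f_{\varepsilon_k}(x_k)$ and second moment at most $C^2$. Since $f_{\varepsilon_{k+1}}\le f_{\varepsilon_k}$, we obtain
$$\mathsf E[V_{k+1}\mid\mathscr F_k]\le\Big(1-\frac{12}{t_k}\Big)V_k+\frac{12M\varepsilon_k^{1+\nu}}{t_k}+L_k\gamma_k^2\lambda_{\max}^2C^2.\tag{6}$$
Take $\theta=1$. When $\sigma_k\le1$, we have
$$\varepsilon_k^{1+\nu}=\frac{(\sqrt n/\varepsilon_k)^{1-\nu}}{t_k}=\sigma_k\ge\frac1{t_k},$$
so (6) implies (5).

(b) Let $\tau_k:=t_k^{-1/(1+\nu)}$, $\bar M:=\max\{\mu,4\kappa M\}$, and $\eta_k:=\tau_k^{1-\nu}/\bar M\le1/\mu$. Note that $\sigma_k=\tau_k^{2\nu}$. The vector $d:=\nabla m_{\eta_k}(x_k)$ is a subgradient of $f$ at a point of $X$ whose distance from $x_k$ is $\eta_k\|d\|$. By (3) and the weighted arithmetic–geometric mean inequality,
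$$\|g(x_k)-d\|\le M(\tau_k^\nu)^{1-\nu}\Big(\frac{\|d\|}{\bar M}\Big)^\nu\le M\tau_k^\nu+\frac{\|d\|}{4\kappa}.\tag{7}$$
It follows that
$$d^TH_kg(x_k)\ge\tfrac34\lambda_{\min}\|d\|^2-\lambda_{\max}M\tau_k^\nu\|d\|\ge\tfrac12\lambda_{\min}\|d\|^2-\kappa\lambda_{\max}M^2\sigma_k.$$
Also $\gamma_k^2/\eta_k\le A\sigma_k/t_k$. Lemma 3(a) and (b) thus give
$$\mathsf E[m_{\eta_k}(x_{k+1})\mid\mathscr F_k]\le(1-3/t_k)V_k+A\sigma_k/t_k.$$
Since $\eta_k/\eta_{k+1}\le1+1/t_k$, Lemma 3(c) yields (5).

Finally, (7) implies $g(x_k)^Td\le2\|d\|^2+M^2\sigma_k$. Using $V_k=f(P_{\eta_k}(x_k))-f^*+\eta_k\|d\|^2/2$, we conclude that
$$f(x_k)-f^*\le f(P_{\eta_k}(x_k))-f^*+\eta_kg(x_k)^Td\le4V_k+M^2\sigma_k/\mu.$$

(c) Choose $\theta\in(0,1]$ such that (3) holds on $B(x^*,3\theta)$, and let $k$ be large enough that $\varepsilon_k\le\theta$. If $\|x_k-x^*\|\le\theta$, then (4) applies with $(\nu,M)$. Otherwise it applies with $(0,2C)$, and $1\le2V_k/(\mu\theta^2)$. In both cases, (6) holds with
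$$L_k=\frac M2\Big(\frac{\sqrt n}{\varepsilon_k}\Big)^{1-\nu}+\frac{2C}\theta+\frac{2C\sqrt n}{\mu\theta^2\varepsilon_k}V_k.$$
The last term contributes $O(t_k^{-3/2})V_k$ to (6), which is eventually at most $10V_k/t_k$. The remaining error terms are $O(\sigma_k/t_k)$. □

For (T-SQN), we take
$$t_0:=256\kappa,\qquad\gamma_k:=\frac{16}{\mu\lambda_{\min}t_k},\qquad\beta_k:=\frac{128\kappa}{t_k}.$$
We write $m:=m_{1/\mu}$, $\hat x_k:=P_{1/\mu}(x_k)$, and $Q_k(y):=f(y)+\frac\mu2\|y-x_k\|^2$, and define
$$\Delta_k:=\mu\|y_k-\hat x_k\|^2,\qquad W_k:=m(x_k)+\Delta_k,\qquad U_k:=Q_k(y_k)-Q_k(\hat x_k)\ge0.$$

**Lemma 5 (A recursive error bound for T-SQN)** Let Assumptions 1 and 3(a) hold, where $H_k$ may depend on both $\mathscr F_k$ and $\xi_k$. With $A_*:=2^{18}\kappa^2C^2/\mu$, we have
$$\mathsf E[W_{k+1}\mid\mathscr F_k]\le\Big(1-\frac2{t_k}\Big)W_k-2\beta_kU_k+\frac{A_*}{t_k^2}.\tag{8}$$

*Proof.* Write $\alpha:=16/t_k$ and $\beta:=\beta_k=8\kappa\alpha\le\frac12$. Let $D:=d_k^TH_kd_k/(\mu\lambda_{\min})$. Then
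$$\|d_k\|^2\le\mu D,\qquad\mu\gamma_k^2\|H_kd_k\|^2\le\alpha^2\kappa D.$$
We have $\nabla m(x_k)=d_k+b$, where $b:=\mu(y_k-\hat x_k)$ satisfies $\|b\|^2=\mu\Delta_k$. Since $(d_k+b)^TH_kd_k\ge\frac12(d_k^TH_kd_k-b^TH_kb)$, Lemma 3(a) gives
$$m(x_{k+1})\le m(x_k)-\tfrac\alpha2D+\tfrac{\alpha\kappa}2\Delta_k+\tfrac{\alpha^2\kappa}2D.$$
Young's inequality and the nonexpansiveness of $P_{1/\mu}$ and $\Pi$ give
$$\Delta_{k+1}\le(1+\beta)\mu\|y_{k+1}-\hat x_k\|^2+(1+1/\beta)\alpha^2\kappa D.$$
In the sum of these two inequalities, the coefficient of $D$ is $\alpha(-\frac12+\frac{3\beta}{16}+\frac18)\le-\frac\alpha4$. Lemma 3(b) gives $m(x_k)\le2D+2\Delta_k$. Hence, on every sample path,
$$W_{k+1}\le\Big(1-\frac\alpha8\Big)m(x_k)+\Big(\frac{\alpha\kappa}2+\frac\alpha4\Big)\Delta_k+(1+\beta)\mu\|y_{k+1}-\hat x_k\|^2.\tag{9}$$
The right-hand side does not involve $H_k$.

The function $Q_k$ is $2\mu$-strongly convex, with subgradient $g(y_k)-d_k$ at $y_k$. Therefore $(g(y_k)-d_k)^T(y_k-\hat x_k)\ge U_k+\Delta_k$. Since $\hat x_k\in X$ and $\|d_k\|\le2\mu R\le2C$, we obtain
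$$\mathsf E\big[\mu\|y_{k+1}-\hat x_k\|^2\mid\mathscr F_k\big]\le(1-2\beta)\Delta_k-2\beta U_k+9\beta^2C^2/\mu.$$
Substitute this into (9). The coefficient of $\Delta_k$ is at most $1-\beta+\alpha\kappa/2+\alpha/4\le1-\alpha/8$. The constant term is at most $14\beta^2C^2/\mu\le A_*/t_k^2$. This proves (8). □

The next lemma is a standard argument in stochastic approximation.

**Lemma 6 (A recursive sequence)** Let $t_0\ge2$ and $\sigma_k=\sigma t_k^{-q}$, where $\sigma>0$ and $q\in[0,1]$. Suppose that nonnegative, integrable, adapted variables $V_k$ satisfy (5) for $k\ge k_1$. Then
$$\mathsf E[V_k]\le\max\{A,\ \mathsf E[V_{k_1}]/\sigma_{k_1}\}\,\sigma_k\quad\text{for all }k\ge k_1.$$
If $q>0$, then $V_k\to0$ a.s.

*Proof.* The bound follows by induction from $(1-1/t_k)\sigma_k\le\sigma_{k+1}$. If $q>0$, then $V_k+A\sum_{j\ge k}\sigma_j/t_j$ is a nonnegative supermartingale for $k\ge k_1$. It converges a.s., and Fatou's lemma shows that its limit is zero. □

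**Theorem 1 (Almost sure convergence)** Let Assumptions 1 and 3(a) hold, and use the parameters of this section. Then $x_k\to x^*$ a.s. for each of the following:

(a) (S-SQN) with (R3), under Assumption 3(b);

(b) (S-SQN) with (R1), or with (R2) and $\nu>0$, under Assumptions 2 and 3(b);

(c) (T-SQN).

*Proof.* Apply Lemma 6 to the recursions of Lemmas 4 and 5, taking $(\nu,M)=(0,2C)$ for part (a). The claims follow from $f\le f_\varepsilon$, the last inequality of Lemma 4(b), and
$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2,\qquad m(x)\ge\tfrac\mu4\|x-x^*\|^2.\tag{10}$$
The second inequality in (10) follows by inserting the first into Definition 1. □

## 4 RATE ANALYSIS

We first bound the error of (S-SQN) on the original problem. We then prove a matching lower bound, and finally show that (T-SQN) is not subject to it.

**Theorem 2 (Rate statements for S-SQN)** Let Assumptions 1 and 3 hold, and let $\gamma_k=6/(\mu\lambda_{\min}(k+30))$. The following statements hold for all $k\ge1$.

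(a) Under Assumption 2 and (R1),
$$\mathsf E[f(x_k)-f^*]\le A\,n^{(1-\nu^2)/4}k^{-(1+\nu)/2}.$$

(b) Under Assumption 2 and (R2),
$$\mathsf E[f(x_k)-f^*]\le A\,k^{-2\nu/(1+\nu)}.$$

(c) If (3) holds on some neighborhood of $x^*$, then (R3) gives $\mathsf E[f(x_k)-f^*]=O(k^{-(1+\nu)/2})$, with a constant depending also on $n$ and the neighborhood. In particular, a bounded Hessian near $x^*$ gives $O(1/k)$.

The same bounds, multiplied by $2/\mu$, hold for $\mathsf E\|x_k-x^*\|^2$.

*Proof.* In every part of Lemma 4, we have $0\le V_k\le C(2R+1)$. For (a), let $k_1$ be the first index with $\sigma_{k_1}\le1$. Before $k_1$, the uniform bound on $V_k$ suffices. Since $\sigma_0\ge1/30$ and $\sigma_{k+1}/\sigma_k\ge30/31$, we have $\sigma_{k_1}\ge1/30$. Lemma 6 then gives $\mathsf E[V_k]\le A\sigma_k$ for $k\ge k_1$. Parts (b) and (c) follow directly from Lemmas 4 and 6. The distance bounds follow from (10). □

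Part (c) improves (1) from $k^{-2/3}$ to $k^{-1}$, with a smoothing rule that does not depend on $\nu$. Choosing the better of (a) and (b) for a given horizon $K$ gives $O(\rho_\nu(n,K))$.

The lower bound uses a single instance that penalizes every smoothing radius. Large perturbations bias one coordinate away from the solution. Small perturbations leave a second coordinate with high curvature, and $H_k$ converts its fluctuations into a drift in the same direction as the bias.

**Theorem 3 (A matching lower bound)** Let $n\ge3$, $K\ge1$, $\nu\in[0,1]$, and $\omega\in(0,\frac16]$. There exist a problem (SO) with continuously differentiable $F(\cdot,\xi)$ and $G=\nabla F$, a point $x_0$, and symmetric matrices $H(x)$ with the following properties.

(a) Assumptions 1 and 2 hold with $\mu=1$, $R=15$, $C=60$, and $M=120$. Moreover, $(1-\omega)\mathbf I\preceq H(x)\preceq(1+\omega)\mathbf I$.

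(b) Run (S-SQN) with $H_k=H(x_k)$ and any deterministic $\gamma_k\in[0,\frac14]$. Let $z_k\in B(0,1)$ have any rotation-invariant conditional law given $\mathscr F_k$. Then the projection is never active, and every convex combination $\bar x$ of $x_0,\dots,x_K$ with deterministic weights satisfies
$$2\,\mathsf E[f(\bar x)-f^*]\ge\mathsf E\|\bar x-x^*\|^2\ge\Big(\frac\omega{640}\Big)^2\rho_\nu(n,K).\tag{11}$$

If only $z_k\equiv0$ is allowed, the theorem holds with $K^{-2\nu/(1+\nu)}$ in place of $\rho_\nu(n,K)$.

*Proof.* **Step 1: the instance.** Set
$$\delta:=\sqrt{\rho_\nu(n,K)},\quad r:=\delta^{2/(1+\nu)},\quad a:=\max\{r/\sqrt n,\ K^{-1/(1+\nu)}\},\quad s:=\delta a^{1-\nu}.$$
By (2), we have $r^2\le n^{(1-\nu)/2}/K$ and $\delta\le K^{-\nu/(1+\nu)}\le a^\nu$. Consequently,
$$r\le\delta\le1,\qquad s\le a\le1,\qquad K\delta s\le1.\tag{12}$$
For the last inequality, if $a=r/\sqrt n$, then $K\delta s=Kr^2n^{-(1-\nu)/2}\le1$. Otherwise $K\delta s\le Ka^{1+\nu}=1$.

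For $c>0$, let $\psi_c$ be the Huber function with $\psi_c(0)=0$ and $\psi_c'(t)=\max\{-1,\min\{t/c,1\}\}$. Put $\varphi(t):=\psi_1(\max\{t,0\})$. Write $x=(v,w,u)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and define
$$S(w,u):=\varphi\big(\sqrt{1+\|u\|^2}-1-w\big),$$
$$f(x):=\tfrac12\|x\|^2+\min\{w,0\}^2+a^\nu\psi_{10a}(v)+\delta^2S(w/\delta,\,u/r).$$
Let $F(x,\xi):=f(x)+\xi v$, where $\xi=\pm1$ with equal probabilities, and let $x_0:=(0,1,0)$. With $e_1,e_2$ the first two coordinate vectors, set
$$p(v):=\tfrac\omega2\psi_{2s}'(v),\qquad H(x):=\mathbf I-2p(v)\big(e_1e_2^T+e_2e_1^T\big).$$
The eigenvalues of $H(x)$ are $1$ and $1\pm2p(v)$, which lie in $[1-\omega,1+\omega]$.

**Step 2: regularity and boundedness.** Every term of $f$ is convex, nonnegative, and zero at the origin. Thus $f$ is $1$-strongly convex and $x^*=0$.

The gradient of $S$ is bounded by $\sqrt2$ and is $3$-Lipschitz. Since $r\le\delta$ and $\delta^2=r^{1+\nu}$, the gradient of the last term of $f$ is bounded by $\sqrt2r^\nu$ and is $3r^{\nu-1}$-Lipschitz. The inequality $\min\{t,1\}\le t^\nu$ shows that this gradient satisfies (3) with constant $3$. Likewise, the Huber term satisfies (3) with constant $2$. The first two terms together have a $3$-Lipschitz gradient, and $X^+$ has diameter $36$. Hence $M=120$ is admissible.

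We can also write
$$G(x,\xi)=\Lambda(x)x+b(x,\xi),$$
where $\Lambda(x)$ is diagonal with entries in $\{1,3\}$ and $\|b(x,\xi)\|\le3$. This gives $\|g\|\le9$ on $B(x_0,1)$ and $\|G\|\le60$ on $X^+$, proving (a).

For any such $\Lambda$, we have $\|\mathbf I-\gamma_kH_k\Lambda\|\le1-\gamma_k+3\omega\gamma_k\le1-\gamma_k/2$. Since $\|H_k\|\le7/6$ and $\|z_k\|\le1$, the point to be projected has norm at most $(1-\gamma_k/2)\|x_k\|+7\gamma_k$. By induction, its norm is at most $14$. It therefore lies in $X$, and the projection is never active.

**Step 3: mean gradients.** Condition on $\mathscr F_k$ and $\|z_k\|$. Then $z:=z_k=(z^v,z^w,z^u)$ is uniform on a sphere, or is zero. Write $x_k=(v,w,u)$ and $p=p(v)$. Let $\bar g_v,\bar g_w$ be the conditional means of the first two components of $G(x_k+z,\xi_k)$.

We have $\bar g_v=v+a^\nu\mathsf E[\psi_{10a}'(v+z^v)]$, and the expectation is an odd, nondecreasing function of $v$. Hence
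$$p\bar g_v\ge pv\ge\tfrac\omega2\psi_{2s}(v)\ge0.\tag{13}$$
If $\|z\|<6r$, then $\mathsf E[(z^v)^2]\le36r^2/n\le36a^2$, so $|z^v|\le9a$ with probability at least $\frac12$. On that event, $\psi_{10a}'(s+z^v)-\psi_{10a}'(z^v)=s/(10a)$. This difference is always nonnegative, and $\mathsf E[\psi_{10a}'(z^v)]=0$. For $|v|\ge s$, we obtain $|\bar g_v|\ge a^{\nu-1}s/20=\delta/20$ and $|p|\ge\omega/4$. Thus
$$p\bar g_v\ge\omega\delta/80\qquad\text{if }\|z\|<6r\text{ and }|v|\ge s.\tag{14}$$

Next, $\partial_wf=q(w)-\delta\varphi'(\cdot)$, where $q(w):=\min\{w,3w\}$ is concave. Since $n\ge3$, Markov's inequality applied to $(z^v)^2+(z^w)^2$ shows that $\|z^u\|\ge\|z\|/2$ with probability at least $\frac19$. By the separate sign symmetries of $z^u$ and $z^w$, the event
$$\{\|z^u\|\ge\|z\|/2,\quad u^Tz^u\ge0,\quad z^w\le0\}$$
has probability at least $\frac1{36}$. If $\|z\|\ge6r$ and $w\le\delta$, then on this event the argument of $\varphi'$ at $x_k+z$ is at least $3-1-1=1$. Let $\chi$ be the indicator of $\{\|z\|\ge6r,\ w\le\delta\}$. Jensen's inequality gives
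$$\bar g_w\le q(w)-\delta\chi/36\le2w.\tag{15}$$
Since $1-2p^2\in[\frac23,1]$, considering each sign of $w$ yields
$$-(1-2p^2)\bar g_w\ge-2w+\max\{w,0\}+\frac{\delta\chi}{54}\ge-2w+\frac\delta{54}\mathbf 1_{\{\|z\|\ge6r\}}.\tag{16}$$

**Step 4: a potential function.** Let $\Phi(x):=w+\frac\omega2\psi_{2s}(v)$, so that $H(x)\nabla\Phi(x)=(-p,\,1-2p^2,\,0)$. Under the conditioning of Step 3,
$$\mathsf E[\Phi(x_{k+1})]=\Phi(x_k)+\gamma_k\big(p\bar g_v-(1-2p^2)\bar g_w\big)+\tfrac\omega2\mathsf E[N(v_{k+1}-v)],\tag{17}$$
where $N(t):=\psi_{2s}(v+t)-\psi_{2s}(v)-\psi_{2s}'(v)t\ge0$.

Suppose that $|v|\le s$. Then $N(t)=t^2/(4s)$ for $|t|\le s$, and convexity gives $N(t)\ge\frac14\min\{t^2/s,|t|\}$ for all $t$. For fixed $z$, the two equally likely values of $v_{k+1}-v$ differ by $2\gamma_k$. At least one of them has absolute value at least $\gamma_k$. Therefore
$$\frac\omega2\mathsf E[N(v_{k+1}-v)]\ge\frac\omega{16}\min\Big\{\frac{\gamma_k^2}s,\gamma_k\Big\}\ge\frac\omega{80}\Big(\gamma_k\delta-\frac{\delta^2s}4\Big).\tag{18}$$
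Here we used $\gamma_k^2/s\ge\gamma_k\delta-\delta^2s/4$ and $\delta\le1$.

Insert (13) and (16) into (17). If $\|z\|\ge6r$, the indicator in (16) contributes $\gamma_k\delta/54\ge\gamma_k\omega\delta/80$. If $\|z\|<6r$, use (14) when $|v|>s$ and (18) when $|v|\le s$. In every case,
$$\mathsf E[\Phi(x_{k+1})]\ge\Phi(x_k)-2\gamma_kw+\frac\omega{80}\Big(\gamma_k\delta-\frac{\delta^2s}4\Big).$$
Let $\phi_k$ be the unconditional expectation of $\Phi(x_k)$. Since $w\le\Phi(x)$, we have
$$\phi_{k+1}\ge(1-2\gamma_k)\phi_k+2\gamma_k\frac{\omega\delta}{160}-\frac{\omega\delta^2s}{320}.$$
Starting from $\phi_0=1$, induction and (12) give
$$\phi_k\ge\frac{\omega\delta}{160}-\frac{k\omega\delta^2s}{320}\ge\frac{\omega\delta}{320}\qquad\text{for }0\le k\le K.\tag{19}$$

**Step 5: the bias of the iterates.** The conditional mean of $w_{k+1}$ is $w+\gamma_k(2p\bar g_v-\bar g_w)$. By (13), $p\bar g_v\ge\Phi(x_k)-w$. Together with (15), this gives, unconditionally,
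$$\mathsf E[w_{k+1}]\ge(1-4\gamma_k)\mathsf E[w_k]+2\gamma_k\phi_k.$$
Since $w_0=1$ and $\gamma_k\le\frac14$, relation (19) yields $\mathsf E[w_k]\ge\omega\delta/640$ for all $k\le K$. The same bound holds for the mean of the second coordinate of $\bar x$. Jensen's inequality and (10) prove (11).

For the final claim, take $\delta:=K^{-\nu/(1+\nu)}$ and $a:=K^{-1/(1+\nu)}$, and define $r$ and $s$ as before. Then (12) still holds. The inequality $a\ge r/\sqrt n$ was needed only to bound $z^v$, which is now zero. The rest of the proof is unchanged. □

**Corollary 1 (The worst-case rate)** Fix $\omega\in(0,\frac16]$. Consider all problems and matrix sequences satisfying Assumptions 1–3 with the constants of Theorem 3(a). Minimize the worst-case value of $\mathsf E[f(\bar x)-f^*]$ over the stepsizes, perturbations, and weights allowed in Theorem 3(b). The result is $\Theta(\rho_\nu(n,K))$, uniformly in $n\ge3$, $K\ge1$, and $\nu\in[0,1]$.

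*Proof.* Theorem 3 gives the lower bound. The stepsizes of Theorem 2 are allowed, because $\gamma_0=1/(5(1-\omega))\le\frac14$. Parts (a) and (b) of that theorem give the upper bound. □

For general nonsmooth problems, this rate is $\min\{n^{1/4}/\sqrt K,\,1\}$. In a fixed dimension $n\ge3$ and for $\nu<1$, smoothing strictly improves the worst-case exponent from $2\nu/(1+\nu)$ to $(1+\nu)/2$, but does not bring it to one. The tracking scheme closes the remaining gap.

**Theorem 4 (Rate statements for T-SQN)** Let Assumptions 1 and 3(a) hold, where $H_k$ may depend on both $\mathscr F_k$ and $\xi_k$. Use the parameters of Section 3, so that $t_k=k+256\kappa$ and $A_*=2^{18}\kappa^2C^2/\mu$. Let $\bar y_K$ be the average of $y_0,\dots,y_{K-1}$ with weights proportional to $t_k-1$. Then, for all $K\ge1$,
$$\mathsf E\|x_K-x^*\|^2\le\frac{4A_*}{\mu t_K},\qquad\mathsf E[f(\bar y_K)-f^*]\le\frac{3A_*}K.$$

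*Proof.* Since $y_0=x_0$, we have $\Delta_0\le2m(x_0)$. Hence
$$W_0\le3(f(x_0)-f^*)\le\frac{3C^2}{2\mu}\le\frac{A_*}{t_0}.$$
Lemmas 5 and 6 give $\mathsf E[W_k]\le A_*/t_k$, and (10) proves the first bound.

For the second bound, we use weighted telescoping as in Lacoste-Julien, Schmidt, and Bach (2012). Multiplying (8) by $t_k(t_k-1)$ and taking expectations gives
$$256\kappa(t_k-1)\mathsf E[U_k]\le(t_k-1)(t_k-2)\mathsf E[W_k]-(t_{k+1}-1)(t_{k+1}-2)\mathsf E[W_{k+1}]+A_*.$$
Summing over $k<K$, we obtain $\sum_{k<K}(t_k-1)\mathsf E[U_k]\le A_*t_K/(256\kappa)$. Moreover,
$$f(y_k)-f^*\le Q_k(y_k)-f^*=U_k+m(x_k)\le U_k+W_k,$$
and $\sum_{k<K}(t_k-1)\ge Kt_K/2$. By convexity,
$$\mathsf E[f(\bar y_K)-f^*]\le\frac2{Kt_K}\Big(\frac{A_*t_K}{256\kappa}+KA_*\Big)\le\frac{3A_*}K.\qquad\square$$

## 5 CONCLUDING REMARKS

For strongly convex problems, we identified the worst-case rate of S-SQN as a function of the iteration count, the dimension, and the Hölder exponent. We also showed that tracking the proximal point restores the optimal order $1/k$ without smoothness.

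The upper bounds require a radius satisfying Assumption 1(c), and their constants are not optimized. They hold for every admissible matrix sequence, so they do not measure the benefit of a good Hessian approximation. The lower bound is proved for $n\ge3$ and the parameter choices of Theorem 3, on an instance that depends on the horizon. It shows that, for these choices, eigenvalue bounds alone cannot give a better rate. Whether a specific update, such as BFGS, allows S-SQN to do better remains open.
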